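# Exact Equilibria under Differential Privacy in Fully Distributed GNEPs: A Lower Bound Separating Quadratic from General Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract—** An algorithm that does not enforce multiplier consensus may stop at any Generalized Nash Equilibrium (GNE). This freedom allows it to return an *exact* equilibrium under $(\epsilon,\delta)$-differential privacy when the shadow prices are large enough. We bound the required price for $N$ agents with scalar decisions and disjoint capacity constraints, for $\epsilon\le1/100$ and $\delta\le\epsilon^2$. For quadratic costs with a public pseudo-gradient matrix, a price $O(\ln(1/\delta)/\epsilon)$ suffices, regardless of size and conditioning. For general convex costs with a strongly monotone, cocoercive pseudo-gradient of condition number $\kappa$, we construct games with two constraints on which every broadcast protocol with discrete messages needs a price $\Omega(\sqrt{\kappa N}/\epsilon)$, once $\kappa$ and $N/\ln\kappa$ exceed an absolute constant. This is tight up to a factor $O(\sqrt{\ln(1/\delta)})$.

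## I. Introduction

In a Generalized Nash Equilibrium Problem (GNEP), agents with their own costs compete under shared constraints, such as the capacity of a road or a power line. Distributed methods usually compute the variational GNE (v-GNE), at which all users of a constraint have the same multiplier. Yin [1] studies primal–dual dynamics in which multipliers are never exchanged, with privacy as a main motivation. Convergence is proved for quadratic games whose constraints are all active in the limit. Two extensions are proposed: removing the activity condition, and allowing general convex costs.

No formal privacy guarantee is given in [1]. We adopt differential privacy [3] and ask how far the two extensions can go, for any algorithm, if the output must be an exact GNE. We treat scalar decisions and disjoint capacity constraints, with $\epsilon\le1/100$, $\delta\le\epsilon^2$, and success probability $0.99$.

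The first extension conflicts with privacy, which forces each constraint to be active with high probability (Lemma 2). The second is possible, but only at much larger v-GNE multipliers, which we call *prices*:

| Costs | Computation | Price |
|---|---|---|
| Quadratic, public matrix | distributed | $O(\ln(1/\delta)/\epsilon)$ suffices |
| General convex | trusted coordinator | $O(N\ln(4\kappa)/\epsilon)$ suffices |
| General convex | distributed | $O(\sqrt{\kappa N\ln(1/\delta)}/\epsilon)$ suffices |
| General convex | distributed | $\Omega(\sqrt{\kappa N}/\epsilon)$ is necessary |

Here $\kappa$ is the condition number in Assumption 1. The last row is our main result (Theorem 1). It holds for a fixed pattern of two constraints when $\kappa\ge C$ and $N\ge C\ln\kappa$, and it places no limit on computation or on the number of discrete messages. For $\kappa\ge C$, four agents already require a price $\Omega(\kappa^{1/6}/\epsilon)$.

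### A. Literature Review

The dynamics of [1] were introduced for equality constraints in [2]. That agent-specific price offsets produce non-variational GNEs goes back at least to [4]. Differentially private equilibrium seeking is studied in [5]–[7]. These works aim at one distinguished equilibrium, which in general can only be approximated under the adjacency used here. To our knowledge, the price required for a private exact GNE has not been bounded before.

Our upper bounds adapt known tools: one-sided truncated Laplace noise, used in [8] to keep private optimization feasible; weighted averaging for stochastic gradients [9]; and the exponential mechanism [10].

Gaps between two-party and centralized privacy were shown in [11] for estimating Hamming distances. Our lower bound borrows the cut-and-paste inequality of [12], a spectral argument modeled on the metric cotype of Hilbert space [13], and the coupling of interactive systems in [14]. We prove the versions we need. The new steps are a private search bound and its embedding in a strongly monotone game.

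## II. Preliminaries

### A. Notation

Write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. Norms are Euclidean, and vector inequalities are componentwise. For laws $P,Q$ on a countable set, $\mathrm{TV}$ is the total variation distance and $H(P,Q)=\|\sqrt P-\sqrt Q\|$. By Cauchy–Schwarz, $\mathrm{TV}\le H$. Two laws are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. Throughout,
$$0<\epsilon\le 1/100,\qquad 0<\delta\le\epsilon^2 .$$

### B. Problem Formulation

Agent $v\in[N]$ chooses $z_v\in\mathbb R$. Its cost $f_v(z)$ is convex and differentiable in $z_v$. As in the sensing problem of [1], the agents are partitioned into groups with one linear constraint per group. The constraints are public. We write them as $Az\le0$, where the rows of $A$ are the indicator vectors of the groups. The pseudo-gradient $G$ has components $G_v=\partial f_v/\partial z_v$.

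**Assumption 1.** For all $z,z'$,
$$\max\{\|z-z'\|^2,\ \kappa^{-1}\|G(z)-G(z')\|^2\}\le (G(z)-G(z'))^\top(z-z').$$

Thus $G$ is strongly monotone and cocoercive, hence $\kappa$-Lipschitz. In a potential game, $\kappa$ bounds the usual condition number.

### C. Generalized Nash Equilibrium and KKT Conditions

A GNE is a feasible point at which no agent gains from a feasible unilateral deviation. Each agent minimizes a convex function on a half-line, so $z$ is a GNE if and only if
$$Az\le0,\qquad G(z)\le0,\qquad G_v(z)=0\ \text{ whenever $v$'s constraint is inactive}.\tag{1}$$
The multiplier of agent $v$ is $-G_v(z)$.

**Definition 1 (Price).** For $\Lambda>0$, the class $\mathcal C(\kappa,\Lambda)$ consists of the games that satisfy Assumption 1 and whose v-GNE $z^\star$ satisfies
$$Az^\star=0,\qquad G(z^\star)=-A^\top\lambda^\star,\qquad\lambda^\star\ge\Lambda\mathbf 1 .$$

### D. Private Protocols

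In a *protocol*, agents take turns broadcasting messages from a countable alphabet. The history determines who speaks next, when to stop, and the output $z$. The speaker draws its message from a law that depends on its own cost and the history.

The *strategy* $S_v(h)$ is the product of the probabilities of $v$'s messages along the history $h$. Strategies are exactly the nonnegative functions with $S_v(\emptyset)=1$ and
$$S_v(h)=\sum_mS_v(hm)\ \text{ if $v$ speaks at $h$},\qquad S_v(hm)=S_v(h)\ \text{ otherwise}.\tag{2}$$
A transcript $h$ has probability $\prod_vS_v(h)$.

**Definition 2 (Privacy).** Two costs of agent $v$ are *adjacent* if $\sup_z|G_v(z)-G_v'(z)|\le1$. A protocol is *private* if replacing any agent's cost by an adjacent one leaves the law of every initial segment of the transcript $(\epsilon,\delta)$-close, whatever strategies the others follow.

Setting the adjacency radius and the monotonicity constant to one is a choice of units.

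**Definition 3 (Critical price).** A protocol *solves* a class if, on every game in it, it outputs an exact GNE with probability at least $0.99$. The *critical price* $\Lambda^\star$ is the infimum of the $\Lambda$ for which a private protocol solves $\mathcal C(\kappa,\Lambda)$.

**Lemma 1.** *If $P,Q$ are $(\epsilon,\delta)$-close, then $H(P,Q)\le2\epsilon$.*

*Proof.* The function $e=(P-e^\epsilon Q)^++(Q-e^\epsilon P)^+$ has sum at most $2\delta$. Pointwise,
$$|\sqrt P-\sqrt Q|\le(\exp(\epsilon/2)-1)\sqrt{\min\{P,Q\}}+\sqrt e .$$
Hence $H\le\exp(\epsilon/2)-1+\sqrt{2\delta}\le2\epsilon$. ∎

## III. Fully Distributed Private Algorithms

### A. Quadratic Costs

Let $\tau=\epsilon^{-1}\ln\big(1+\frac{e^\epsilon-1}{2\delta}\big)$. Let $\xi_1,\dots,\xi_N$ be independent, with density proportional to $e^{-\epsilon|x-\tau|}$ on $[0,2\tau]$. The laws of $x+\xi_v$ and $x'+\xi_v$ are $(\epsilon,\delta)$-close whenever $|x-x'|\le1$ [15].

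In a quadratic game, $G(z)=Fz+r$. Adjacent quadratic costs have the same row of $F$, so we treat $F$ as public and protect $r$.

**Proposition 1.** *If $\Lambda\ge2\tau+1$, a private protocol with one message per agent outputs a GNE with probability one on all games in $\mathcal C(\kappa,\Lambda)$ with the public matrix $F$.*

*Proof.* Agent $v$ broadcasts $\tilde r_v=\lceil r_v+\xi_v\rceil$, which is private. The output is a solution of $Az=0$, $Fz+\tilde r\le0$, chosen by a fixed rule. Since $\tilde r\le r+\Lambda\mathbf 1$, the point $z^\star$ is a solution. Since $\tilde r\ge r$, every solution satisfies (1). ∎

The mask $\xi_v$ plays the role of a private initial multiplier, as Section V shows.

### B. General Convex Costs

Let $\Pi$ be the orthogonal projection onto $\ker A$, let $t_0=\lceil4\kappa\rceil$, and let $\sigma\ge1$. To *report* a number at level $s$ is to add $\mathcal N(0,s)$ noise, round without bias to a neighboring integer, and broadcast the result. For $s\ge1$, the error has mean zero and variance at most $2s$.

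> **Algorithm 1**
> 1. Each agent reports $G_v(0)$ at level $\sigma^2$, giving a vector $\hat G^0$. Set $J=\lceil t_0(1+\|\hat G^0\|)\rceil$ and $z^{t_0}=0$.
> 2. For $t=t_0,\dots,t_0+J-1$, each agent reports $G_v(z^t)$ at level $J\sigma^2$, giving $\hat G^t$. Set $z^{t+1}=z^t-\frac4t\Pi\hat G^t$.
> 3. Output $z^t$, with $t$ drawn from the same range with probability proportional to $t-1$.

**Proposition 2.** *Algorithm 1 solves $\mathcal C(\kappa,\Lambda)$ if $\Lambda\ge62\sigma\sqrt{\kappa N}$. It is private for $\sigma=3\sqrt{\ln(1/\delta)}/\epsilon$.*

*Proof.* We use three facts on zero-concentrated privacy (zCDP) [16]. A Gaussian report of sensitivity one and variance $s$ is $\frac1{2s}$-zCDP. These parameters add under adaptive composition. Finally, $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-closeness. Here $\varrho=\sigma^{-2}$, which proves privacy.

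Condition on Step 1, and put
$$e_t=\mathbb E\|z^t-z^\star\|^2,\qquad g_t=\mathbb E\,(G(z^t)-G(z^\star))^\top(z^t-z^\star),\qquad V=2NJ\sigma^2 .$$
We have $\Pi G(z^\star)=0$ and $\eta:=4/t\le1/\kappa$. Assumption 1 therefore gives
$$e_{t+1}\le e_t-2\eta g_t+\eta^2\kappa g_t+\eta^2V\le(1-\tfrac\eta2)e_t-\tfrac\eta2g_t+\eta^2V .$$
Multiply by $t(t-1)$ and sum. The $e_t$ terms telescope, leaving
$$\sum_t2(t-1)g_t\le t_0^2\|z^\star\|^2+16VJ,\qquad\text{where }\sum_t2(t-1)\ge J^2 .$$

Strong monotonicity and $G(z^\star)^\top z^\star=0$ give $\|z^\star\|\le\|G(0)\|$. Hence $t_0\|z^\star\|/J\le1+\|\hat G^0-G(0)\|$. Averaging over Step 1 and using cocoercivity, the output $z$ satisfies
$$\mathbb E\|G(z)-G(z^\star)\|^2\le\kappa(2+4N\sigma^2+32N\sigma^2)\le38\kappa N\sigma^2.\tag{3}$$
By Markov's inequality, $\|G(z)-G(z^\star)\|\le\Lambda$ with probability at least $0.99$. In that case $G(z)\le0$ and $Az=0$, so (1) holds. ∎

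Like the input-to-state estimate of [1], inequality (3) bounds the multiplier error by a gain times the size of a disturbance. A coordinator who sees all the costs can do much better when $\kappa$ is large.

**Proposition 3.** *A coordinator can solve $\mathcal C(\kappa,\Lambda)$ for $\Lambda\ge\frac8\epsilon(N\ln(4\kappa)+\ln100)$, with $(\epsilon,0)$-close outputs on adjacent strongly monotone games.*

*Proof.* Let $\phi(z)=\|\Pi G(z)\|+\max_v(G_v(z)+\Lambda)^+$, and sample $z\in\ker A$ with density proportional to $e^{-\epsilon\phi/4}$. Adjacency changes $\phi$ by at most $2$, which gives privacy.

On the class, $\|z-z^\star\|\le\phi(z)\le2\kappa\|z-z^\star\|$, and $\phi(z)\le\Lambda$ implies (1). Integrating over $\ker A$,
$$\Pr[\phi>\Lambda]\le e^{-\epsilon\Lambda/8}\,\frac{\int e^{-\epsilon\|x\|/8}dx}{\int e^{-\epsilon\kappa\|x\|/2}dx}\le e^{-\epsilon\Lambda/8}(4\kappa)^N\le0.01 .\qquad∎$$

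## IV. A Lower Bound for Fully Distributed Protocols

We build games in which agents 1 and 2 can have positive multipliers only when the other agents' decisions lie in one of many disjoint balls. Privacy forces the output into that ball. Finding it is a search problem that the agents cannot solve privately.

### A. Privacy Forces Active Constraints

**Lemma 2.** *Suppose a private protocol outputs a GNE with probability at least $1-\beta$ on a game, and also after $f_v$ is replaced by $f_v+z_v$. Then on the original game, with probability at least $1-\beta-(\sqrt\beta+2\epsilon)^2$, it outputs a GNE with $G_v(z)\le-1$. The constraint of $v$ is active at such a point.*

*Proof.* Let $E$ be the event that the output has $G_v(z)>-1$. By (1), such an output is not a GNE of the modified game, so $E$ has probability at most $\beta$ there. By Lemma 1 and the triangle inequality, $\sqrt{\Pr[E]}\le\sqrt\beta+2\epsilon$ in the original game. The last claim follows from (1). ∎

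### B. Private Search for a Marked Index

In this subsection, protocols have a bounded number of rounds.

**Lemma 3.** *Let $\Phi$ map $[q]^n$ into a Hilbert space. Suppose $\|\Phi(w)-\Phi(w')\|\le\gamma$ whenever $\max_k|w_k-w_k'|\le1$. Let $w$ be uniform, and let $\mathrm{Var}_k$ denote the variance over $w_k$ alone. Then*
$$\frac1n\sum_k\mathbb E\,\mathrm{Var}_k\Phi\le\frac{\gamma^2}{\min\{1,n/q^2\}} .$$

*Proof.* Form $w'$ by moving each coordinate of $w$ independently by $+1$ or $-1$, with probability $1/4$ each, suppressing moves that leave $[q]$. The one-coordinate transition matrix is symmetric, with eigenvalues $\cos^2(i\pi/2q)$ for $0\le i<q$. All but the first lie in $[0,1-q^{-2}]$.

Expand $\Phi$ in the product eigenbasis. Let $m_s$ be the squared mass on basis functions that are nonconstant in exactly $s$ coordinates. Then
$$\sum_k\mathbb E\,\mathrm{Var}_k\Phi=\sum_ss\,m_s,\qquad\gamma^2\ge\mathbb E\|\Phi(w)-\Phi(w')\|^2\ge2\sum_s(1-e^{-s/q^2})m_s .$$
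By concavity, $2(1-e^{-s/q^2})\ge\frac{2s}n(1-e^{-n/q^2})\ge\frac sn\min\{1,n/q^2\}$ for $0\le s\le n$. ∎

Fix integers $K\ge2$ and $M\ge1$. Agents 1 and 2 hold vectors $a,b\in\{0,\dots,M\}^K$, respectively. The remaining agents jointly follow one of the strategies $C_1,\dots,C_K$. Draw $w$ uniformly from $[3M]^K$ and put
$$x_k=\min\{M,(w_k-M)^+\}.$$
Each of the events $x_k=0$ and $x_k=M$ has probability at least $1/3$. The *instance with mark $j$* uses $C_j$ and
$$(a_j,b_j)=(M,0),\qquad a_k=b_k=x_k\quad(k\ne j).\tag{4}$$

**Lemma 4 (Search bound).** *Suppose that:*

*(a) changing $a$ alone, or $b$ alone, by at most one in every coordinate always moves the transcript law by at most $2\epsilon$ in $H$;*

*(b) for all $a,b,j,k$, replacing $C_j$ by $C_k$ moves it by at most $1/4$ in $\mathrm{TV}$;*

*(c) for a uniform mark $j$ independent of $w$, some function of the transcript equals $j$ except with probability at most $1/30$.*

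*Then $K\le1+(200\,\epsilon M)^2$.*

*Proof.* For distinct $j,k$, fix the coordinates of $w$ outside $\{j,k\}$ and take the instance with mark $j$. Define three transcript laws by overwriting coordinate $k$:
$$P_{jk}^{00}:\ (a_k,b_k)=(0,0),\qquad P_{jk}^{MM}:\ (a_k,b_k)=(M,M),\qquad P_{jk}^{M0}:\ (a_k,b_k)=(M,0).$$
Let $D_{jk}=H(P_{jk}^{00},P_{jk}^{MM})^2$. Expectations below are over $w$ and a uniform ordered pair $j\ne k$.

*Step 1: $D_{jk}$ is small on average.* For mark $j$, let $\Phi$ be the square root of the transcript law, as a function of the other $K-1$ coordinates of $w$. By (a), Lemma 3 applies with $\gamma=4\epsilon$ and $q=3M$. A variance is half the mean squared distance between two independent copies, so $\mathrm{Var}_k\Phi\ge D_{jk}/9$. Thus
$$\mathbb E D_{jk}\le144\epsilon^2/\mu,\qquad\mu:=\min\{1,(K-1)/(9M^2)\}.\tag{5}$$

*Step 2: a second mark changes little.* With $C_j$ fixed, transcript laws factor as $P_{ab}=S_1^aS_2^bC_j$. The arithmetic–geometric mean inequality gives
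$$\tfrac12\langle\sqrt{P_{ab}},\sqrt{P_{a'b}}\rangle+\tfrac12\langle\sqrt{P_{ab'}},\sqrt{P_{a'b'}}\rangle=\sum_h\sqrt{S_1^aS_1^{a'}}\;\frac{S_2^b+S_2^{b'}}2\,C_j\ge\langle\sqrt{P_{ab}},\sqrt{P_{a'b'}}\rangle .$$
Since $H(P,Q)^2=2-2\langle\sqrt P,\sqrt Q\rangle$, it follows that $H(P_{ab},P_{a'b})^2\le2H(P_{ab},P_{a'b'})^2$. In particular,
$$\mathrm{TV}(P_{jk}^{00},P_{jk}^{M0})\le\sqrt{2D_{jk}} .$$
The laws $P_{jk}^{M0}$ and $P_{kj}^{M0}$ have the same $a$ and $b$, so (b) applies to them. The triangle inequality, Jensen's inequality and (5) yield
$$\mathbb E\,\mathrm{TV}(P_{jk}^{00},P_{kj}^{00})\le\tfrac14+2\sqrt{288\epsilon^2/\mu}\le\tfrac14+34\epsilon/\sqrt\mu .\tag{6}$$

*Step 3: different marks are distinguished.* Conditioning on $x_k=0$ multiplies the error probability in (c) by at most $3$. On average, the guess is therefore $j$ with probability at least $0.9$ under $P_{jk}^{00}$, and at most $0.1$ under $P_{kj}^{00}$. So the left side of (6) is at least $0.8$.

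This forces $\sqrt\mu\le62\epsilon<1$, and hence $\sqrt{K-1}\le186\,\epsilon M$. ∎

When many agents each hold part of the mark, condition (b) can fail. The next lemma will restore it after conditioning.

**Lemma 5.** *Let $S_+,S_-$ be strategies of one agent whose transcript laws are within $1/8$ in $\mathrm{TV}$, whatever the others do. Then there are strategies $S_0,S_+',S_-'$ with $S_\pm=\frac78S_0+\frac18S_\pm'$.*

*Proof.* Put $W=\min\{S_+,S_-\}$ on complete transcripts. Going backward, put $W(h)=\sum_mW(hm)$ if the agent speaks at $h$, and $W(h)=\inf_mW(hm)$ otherwise. Then $W\le\min\{S_+,S_-\}$ everywhere.

Let the others deterministically choose messages that attain these infima up to errors of total size $\eta$. This is possible because there are countably many histories. The overlap $1-\mathrm{TV}$ of the two resulting laws is at most $W(\emptyset)+\eta$. Since $\eta>0$ is arbitrary, $W(\emptyset)\ge7/8$.

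Now go forward from $U(\emptyset)=7/8$. If the agent speaks at $h$, put $U(hm)=U(h)W(hm)/W(h)$, with $0/0=0$. Otherwise put $U(hm)=U(h)$. Then $U$ satisfies (2), and $U\le W$ by induction. Take $S_0=\frac87U$ and $S_\pm'=8(S_\pm-U)$. ∎

### C. The Hard Games

Write $u=(z_3,\dots,z_N)$ and take the constraints
$$z_1+z_2\le0,\qquad\mathbf 1^\top u\le0 .\tag{7}$$
Let $c^1,\dots,c^K\in\mathbb R^{N-2}$ satisfy $\mathbf 1^\top c^k=0$ and have pairwise distances at least $2R$. Choose smooth functions $\psi_k$, supported in the disjoint open balls $B_k$ of radius $R$ about $c^k$, with $\psi_k(c^k)=1$ and $\|\nabla\psi_k\|\le2/R$. Set
$$L=\kappa/4,\qquad M=\lfloor R\sqrt{\kappa/32}\rfloor,\qquad\Lambda=(M-1)/2 .$$
For $a,b\in\{0,\dots,M\}^K$ and $j\in[K]$, define
$$\begin{aligned}
f_1&=\tfrac L2z_1^2-z_1\textstyle\sum_ka_k\psi_k(u),\\
f_2&=\tfrac L2z_2^2+z_2\textstyle\sum_kb_k\psi_k(u),\\
f_v&=(z_v-c_v^j)^2-\Lambda z_v\qquad(v\ge3).
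\end{aligned}\tag{8}$$

**Lemma 6.** *Let $\kappa\ge8$ and $M\ge2$. Every game (8) satisfies Assumption 1. If $a,b$ have the form (4), then:*

*(i) the game lies in $\mathcal C(\kappa,\Lambda)$, and remains there when $f_1$ is replaced by $f_1+z_1$;*

*(ii) every GNE with $G_1(z)\le-1$ has $u\in B_j$.*

*Proof.* The map $u\mapsto(\sum_ka_k\psi_k,\sum_kb_k\psi_k)$ has squared Lipschitz constant at most $8M^2/R^2\le L$. Take two points whose $(z_1,z_2)$ parts are at distance $X$ and whose $u$ parts are at distance $Y$. Then
$$(G(z)-G(z'))^\top(z-z')\ge LX^2-\sqrt L\,XY+2Y^2\ge\tfrac L2X^2+\tfrac32Y^2,$$
$$\|G(z)-G(z')\|^2\le2L^2X^2+(2L+4)Y^2\le4L\big(\tfrac L2X^2+\tfrac32Y^2\big).$$
Since $L\ge2$, Assumption 1 holds.

Under (4), the point $u=c^j$, $z_1=-z_2=M/(2L)$ is the v-GNE, with prices $M/2$ and $\Lambda$. Adding $z_1$ to $f_1$ replaces $M$ by $M-1$ in this point and in its first price. This proves (i).

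For (ii), condition (1) gives $z_1+z_2=0$ and $G_2\le0$. Hence $-M\psi_j(u)=G_1+G_2\le-1$, so $u\in B_j$. ∎

We can now prove the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le1/100$, $\delta\le\epsilon^2$ and $\kappa\ge C$, and take the constraints (7).*

*(i) If $N\ge C\ln\kappa$, then*
$$c\,\frac{\sqrt{\kappa N}}\epsilon\ \le\ \Lambda^\star\ \le\ 186\,\frac{\sqrt{\kappa N\ln(1/\delta)}}\epsilon .$$

*(ii) For every $N\ge4$, $\ \Lambda^\star\ge c\,\kappa^{1/6}/\epsilon$.*

*Proof.* The upper bound is Proposition 2. For the lower bounds, let $\ell=\lfloor1/(32\epsilon)\rfloor\ge1/(64\epsilon)$. In each part we choose centers $c^k$ with entries in $[-\ell/2,\ell/2]$. We suppose that a private protocol solves $\mathcal C(\kappa,\Lambda)$ for $\Lambda=(M-1)/2$ and derive a contradiction. Since the classes are nested, this gives $\Lambda^\star\ge(M-1)/2$.

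Lemma 6(i) involves finitely many games. We may therefore stop the protocol after a fixed number of rounds while keeping its failure probability on them below $\beta=0.011$. By Lemmas 2 and 6, on every instance (4) the output identifies the mark $j$ except with probability
$$\beta+(\sqrt\beta+2\epsilon)^2<0.027 .\tag{9}$$

We take $0\le\psi_k\le1$. Because the supports are disjoint, changing all coordinates of $a$ by at most one gives an adjacent cost, and likewise for $b$. By Lemma 1, condition (a) of Lemma 4 holds whatever agents $3,\dots,N$ do.

Any two possible costs of an agent $v\ge3$ are joined by $2\ell$ adjacency steps. Whatever the others do, switching between them changes the transcript law by
$$\mathrm{TV}\le4\ell\epsilon\le1/8.\tag{10}$$

*Part (ii).* Let $K=\lceil\kappa^{1/3}\rceil$ and $R=\ell/(2K)$. Put $c^k=\frac\ell2(t_k,-t_k,0,\dots,0)$ with $t_k=-1+2k/K$. Among agents $3,\dots,N$, only the first two depend on the mark, so (10) gives condition (b). Inequality (9) gives (c). Since $\epsilon^2M^2\le\kappa/(2^{17}K^2)$, Lemma 4 yields
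$$K-1\le0.31\,\kappa/K^2\le0.31K,$$
which is false for $K\ge2$. For large $C$, we have $(M-1)/2\ge c\,\kappa^{1/6}/\epsilon$.

*Part (i).* Let $d=\lfloor(N-2)/2\rfloor$. A Hamming ball of radius $d/10$ in $\{\pm1\}^d$ has at most $2^{d/2}$ points. A greedy choice therefore gives a code of at least $2^{d/2}$ sign vectors with pairwise Hamming distances at least $d/10$. To a codeword $s$ assign the center $\frac\ell2(s,-s)$, with a zero appended if $N$ is odd. We may take $R=\ell\sqrt{d/20}$, so that
$$(200\,\epsilon M)^2\le0.07\,\kappa d.\tag{11}$$

Each of $2d$ agents holds one sign. By (10) and Lemma 5, the transcript law is unchanged if each of them first tosses an independent coin and, with probability $7/8$, follows a strategy that ignores its sign. Call coordinate $i$ *exposed* if at least one of its two holders does not follow that strategy. Coordinates are exposed independently, each with probability at most $1/4$.

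Given the coins, partition the code into classes according to the exposed signs. Within one class, agents $3,\dots,N$ follow the same strategies for every codeword. The expected number of classes is at most $(5/4)^d$. A uniform codeword thus lies in a class of size at most $\kappa d$ with probability at most
$$\kappa d\,(5/4)^d\,2^{-d/2}\le\kappa d\,(0.89)^d\le0.01,$$
provided $N\ge C\ln\kappa$ and $C$ is large.

Now average (9) over the codeword and over $w$. There exist an outcome of the coins, a class of size $K'>\kappa d$, and values of $w$ outside that class for which the conditional error is at most $0.027/0.99<1/30$. Under this conditioning, the mark is uniform in the class, and the remaining coordinates of $w$ are independent and uniform.

Lemma 4 therefore applies to the class, with (b) holding trivially. By (11), it gives $K'\le1+0.07\kappa d\le\kappa d$, a contradiction. For large $C$, we have $(M-1)/2\ge c\sqrt{\kappa N}/\epsilon$. ∎

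**Remark 1.** The lower bound uses privacy only through $H\le2\epsilon$. This also follows from $\epsilon^2$-zCDP, because $H^2$ is at most the relative entropy. Algorithm 1 with $\sigma=1/\epsilon$ is $\epsilon^2$-zCDP. For that notion of privacy, the critical price in part (i) is therefore $\Theta(\sqrt{\kappa N}/\epsilon)$, with no logarithmic gap.

**Remark 2.** The costs (8) are smooth, and each is quadratic in its owner's decision. They leave the class of [1] only through the coupling terms of two agents. All combinations of them are strongly monotone, so the gap to Proposition 3 does not come from requiring privacy on non-monotone games.

## V. Example

The dynamics of [1] can themselves be private at the price level of Proposition 1. Consider the sensing problem of [1] on a line, with one group and a common weight $\rho\ge0$:
$$f_v=(z_v-T_v)^2+\rho\sum_{i\ne v}(z_v-z_i)^2,\qquad\mathbf 1^\top z\le0 .$$
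Here $F\succ0$, $\mathbf 1^\top F=2\,\mathbf 1^\top$ and $r=-2T$. Suppose the price $\lambda^\star=\frac2N\sum_vT_v$ is at least $2\tau$. Run
$$\dot z_v=-G_v(z)-\lambda_v,\qquad\dot\lambda_v=[\mathbf 1^\top z]^+_{\lambda_v},$$
where the projection keeps $\lambda_v\ge0$. Start from $z(0)=0$ and $\lambda_v(0)=\xi_v$.

Without the projection, $\lambda_v=\xi_v+y$, where
$$\dot z=-Fz-(r+\xi)-y\mathbf 1,\qquad\dot y=\mathbf 1^\top z,\qquad y(0)=0.\tag{12}$$
Then $\ddot y+2\dot y+N(y-y^\star)=0$, with $y^\star=\lambda^\star-\frac1N\sum_v\xi_v\ge0$. The energy $\dot y^2+N(y-y^\star)^2$ is nonincreasing, so $|y-y^\star|\le y^\star$. Thus $y\ge0$, and the projection never acts.

Since $(y,\dot y)\to(y^\star,0)$ and $F\succ0$, the decisions converge to a point satisfying (1). By (12), the decision trajectory depends on the targets only through $r+\xi$. For adjacent games with price at least $2\tau$, the laws of the entire infinite decision trajectories are therefore $(\epsilon,\delta)$-close.

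## VI. Conclusion

For capacity-constrained games with scalar decisions, non-variational equilibria make exactness compatible with differential privacy. With quadratic costs and a public matrix, the required price is independent of size and conditioning. With general convex costs, in the range of Theorem 1(i), distributed protocols need a price of order $\sqrt{\kappa N}/\epsilon$, so the gain estimate (3) is essentially optimal.

These results restrict private computation of exact equilibria. They do not rule out non-private convergence or private approximation. The factor $\sqrt{\ln(1/\delta)}$, the exact exponent of $\kappa$ for fixed $N$, and the case of larger $\epsilon$ remain open.

## References

[1] S.-A. Yin, "Input-to-state stability framework for fully distributed primal–dual dynamics for quadratic GNEPs without multiplier consensus," arXiv:2609.06983, 2026.

[2] S.-A. Yin, M. Hong, and N. Elia, "Fully distributed GNE algorithms for multi-robot placement without consensus on multipliers," *American Control Conference*, 2026; arXiv:2608.29388.

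[3] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[4] K. Nabetani, P. Tseng, and M. Fukushima, "Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints," *Comput. Optim. Appl.*, vol. 48, 2011.

[5] M. Ye, G. Hu, L. Xie, and S. Xu, "Differentially private distributed Nash equilibrium seeking for aggregative games," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[6] Y. Wang, "Ensure differential privacy and convergence accuracy in consensus tracking and aggregative games with coupling constraints," arXiv:2210.16395, 2022.

[7] W. Zhao, A. Xie, Y. Wu, X. Yi, and X. Ren, "A communication-efficient and differentially-private distributed generalized Nash equilibrium seeking algorithm for aggregative games," arXiv:2503.08494, 2025.

[8] A. Muñoz Medina, U. Syed, S. Vassilvitskii, and E. Vitercik, "Private optimization without constraint violations," *AISTATS*, 2021; arXiv:2007.01181.

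[9] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

[10] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[11] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

[12] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[13] M. Mendel and A. Naor, "Metric cotype," *Ann. of Math.*, vol. 168, 2008.

[14] D. Lanzenberger and U. Maurer, "Coupling of random systems," *TCC*, 2020.

[15] Q. Geng, W. Ding, R. Guo, and S. Kumar, "Tight analysis of privacy and utility tradeoff in approximate differential privacy," *AISTATS*, 2020.

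[16] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.
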